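# ONE DENSITY RATIO: A SHORT CONSISTENCY PROOF FOR THE CENSORED IMPUTATION CHAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The diffusion model FATUM imputes a censored time with a Gibbs chain in which a truncated normal stands in for the denoising posterior. Its main theorem bounds the total variation error of that chain. We prove all three parts by elementary means, with the same leading constant, fewer hypotheses and an absolute constant in the remainder. The key step is a dilation about the posterior mean, under which the truncation term has a favourable sign and can be dropped. No Hermite expansion, Mills-ratio asymptotics or Harris recurrence is needed. The proof also avoids the relative-entropy bound on which the original rests, which we show is false as printed.

## 1 INTRODUCTION

A censored record says only that a latent log-time lies in a half-line. Anonymous (2027) impute it by repeatedly adding Gaussian noise and drawing from a truncated normal centred on a denoiser's output. Their Theorem 2 bounds the distance between the resulting law and the model's conditional law on the half-line.

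Their proof first expands the relative entropy of one draw in location, variance and Hermite terms (their Theorem 1). It then studies the variance coefficient through the tail of the Mills ratio (their Lemma 2), takes a square root of the expansion, and invokes Harris recurrence. The conclusion, however, is in total variation, which obeys the triangle inequality. We work in that distance from the start.

**Contributions.** ***A density ratio in place of the expansions.*** One derivative bounds the cost of the proposal's wrong width and gives the leading constant $\frac12$ (Proposition 1).

***A self-contained proof of the whole theorem.*** Convergence of the ideal chain follows from the overlap of Gaussians on a bounded interval, so no ergodic theorem is quoted (Theorem 2).

***A repaired dependency.*** A Gaussian prior violates the original relative-entropy bound (Remark 1). Our proof shows that the consistency theorem holds regardless.

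## 2 BACKGROUND

Write $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. Markov kernels do not increase this distance. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $m=\phi/\Phi$. We use Pinsker's inequality with its classical fourth-order term (Kullback, 1967; Vajda, 1970; see Gilardoni, 2006).

**Lemma 1.** *If $\tau=\|\mu-\nu\|_{\rm TV}$, then $\mathrm{KL}(\mu\|\nu)\ge2\tau^2+\frac49\tau^4$.*

Appendix B.1 includes a proof for completeness.

### 2.1 RELATED WORK

*The consistency theorem* is due to Anonymous (2027), whose proof is the only earlier one we know. We keep their Laplace reference law and their location term $\mathcal K$. *Laplace error bounds* from a bounded third derivative and a quadratic lower bound are standard; our Step (a) compares unnormalised densities as Helin & Kretschmann (2020, Proposition 3.6) do. *Distances between untruncated normals* are bounded by a location part plus a scale part in Devroye et al. (2018). *Accumulation of one-step errors* is the usual perturbation argument (Mitrophanov, 2005), which the original proof also uses.

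*Convergence of the ideal chain* is a case of Doob's theorem, obtainable through Harris recurrence (Tierney, 1994) or coupling (Kulik & Scheutzow, 2014). The closest argument to ours is that of Forré (2026), who combines Doeblin's common minorant with the fact that domination by the invariant law is preserved. We use those ingredients and claim no novelty for them. Our contribution is the treatment of a single draw: the dilation about the posterior mean, and the use of Lemma 1 to absorb its excess cost.

## 3 METHOD

### 3.1 THE TWO CHAINS

Fix the covariates $x$ and one censored channel. Put $a=\log T^{\rm obs}$ and $\ell=\log p_\theta(\cdot\mid x)$, and abbreviate $\sigma_{\rm post}(s_{\rm imp})$ to $\sigma$. The state space is $[a,\infty)$, and the target is $q^\star\propto e^{\ell}$ on it. With the drift removed, the noised state $y=z_s-\mu_{\rm drift}s_{\rm imp}$ has law $\mathcal N(z_0,\sigma^2)$ given $z_0$. The denoising posterior and the working proposal are

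$$q_s(z\mid y)\propto e^{\ell(z)-(z-y)^2/(2\sigma^2)}\,\mathbf 1\{z\ge a\},\qquad q^{\rm work}(\cdot\mid y)=\mathcal N(\hat z(y),\sigma^2)\big|_{[a,\infty)},$$

where $\hat z$ is the denoiser, a measurable function. The ideal kernel $P$ draws $y$ and then samples from $q_s$. The working kernel $\tilde P$ samples from $q^{\rm work}$ instead.

**Definition 1.** Let $z^\dagger$ be the mode of $q_s(\cdot\mid y)$. Define $\Sigma$, $u^\star$ and the score error $\delta_\theta$, all functions of $y$, by

$$\Sigma=\frac{\sigma^2}{1-\sigma^2\ell''(z^\dagger)},\qquad u^\star=\frac{z^\dagger-a}{\sqrt\Sigma},\qquad \hat z=\mathbb E_{q_s}[z]-\sigma\delta_\theta .$$

For a fixed $u_->0$, the interior-mode event is $G=\{y:u^\star\ge u_-\}$. Set

$$\mathcal K(u,d)=\frac{d^2}2+d\,m(u+d)+\log\frac{\Phi(u)}{\Phi(u+d)},\qquad \bar{\mathcal K}=\sup_{y\in G}\ \sup_{u\ge u_-}\mathcal K\big(u,m(u)-\delta_\theta(y)\big).\tag{1}$$

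These are the quantities of Anonymous (2027). The identity for $\delta_\theta$ is the one in their Appendix B.2, Step (b). In (1) we have written out the dependence of $\delta_\theta$ on the state.

### 3.2 THE ERROR OF ONE DRAW

The hypotheses are listed in Appendix A. They bound $|\ell''|$ by $\bar V$, $|\ell'''|$ by $\bar g_3$, and the probability of missing $G$ by $\alpha$.

**Proposition 1** (Error of one draw)**.** *There is an absolute constant $C$ such that, under (A3) and (A6), for every $\sigma>0$ and $y\in G$,*

$$\|q^{\rm work}-q_s\|_{\rm TV}\le\tfrac12\sigma^2\bar V+\sqrt{\bar{\mathcal K}/2}+C\big(\sigma^3\bar g_3+\sigma^4\bar V^2\big).$$

Proof in Appendix B.2.

### 3.3 CONSISTENCY OF THE CHAIN

**Theorem 2** (Anonymous, 2027, Theorem 2)**.** *Assume (A3), (A5) and (A6). Let $\nu_0$ be any initial law, let $\nu_n=\nu_0\tilde P^n$, and put $\bar\varepsilon_{\rm TV}=\sup_{z_0\ge a}\mathbb E_{y\mid z_0}\|q^{\rm work}-q_s\|_{\rm TV}$.*

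*(i) For every $n\ge1$ we have $\|\nu_0\tilde P^n-\nu_0P^n\|_{\rm TV}\le n\bar\varepsilon_{\rm TV}$, and*

$$\bar\varepsilon_{\rm TV}\le\tfrac12\sigma^2\bar V+\sqrt{\bar{\mathcal K}/2}+\alpha+C\big(\sigma^3\bar g_3+\sigma^4\bar V^2\big).\tag{2}$$

*(ii) For each fixed $\sigma$, $\|\nu_0P^n-q^\star\|_{\rm TV}\to0$ as $n\to\infty$.*

*(iii) Consequently $\|\nu_n-q^\star\|_{\rm TV}\le n\bar\varepsilon_{\rm TV}+\|\nu_0P^n-q^\star\|_{\rm TV}$. If $n$ and $\sigma$ vary so that $n(\sigma^2\bar V+\alpha)\to0$ and $\|\nu_0P^n-q^\star\|_{\rm TV}\to0$, the right side is at most $n\sqrt{\bar{\mathcal K}/2}+o(1)$.*

Proof in Appendix B.3.

The original writes the leading coefficient as $\sqrt{\bar C_{\rm var}/2}$ with $\bar C_{\rm var}=\frac12$, which is the $\frac12$ in (2). Its remainder is $O(\sigma^3)$. So is ours, uniformly in $u_-$, the boundary and the denoiser.

**Takeaway.** The proposal has the wrong shape, width and centre. Taylor's theorem bounds the first error, a density ratio the second, and Pinsker's inequality the third.

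## 4 DISCUSSION AND CONCLUSION

The consistency theorem needs no relative-entropy expansion and no fourth derivative. We prove it as stated, so its limitations remain. The floor $\sqrt{\bar{\mathcal K}/2}$ need not vanish with the noise, and part (ii) has no rate. The worst-case probability $\alpha$ is also large at small noise; Remark 2 explains why, and how to replace it by an average along the chain.

## REFERENCES

Anonymous. Censoring as an outcome: One diffusion for survival prediction and cohort synthesis. Under review at ICLR, 2027.

Luc Devroye, Abbas Mehrabian, and Tommy Reddad. The total variation distance between high-dimensional Gaussians with the same mean. *arXiv:1810.08693*, 2018.

Patrick Forré. A direct route to Markov chain convergence via asymptotic equivalence with the target. *arXiv:2608.03353*, 2026.

Gustavo L. Gilardoni. On Pinsker's type inequalities and Csiszár's f-divergences. Part I: Second and fourth-order inequalities. *arXiv:cs/0603097*, 2006.

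Tapio Helin and Remo Kretschmann. Non-asymptotic error estimates for the Laplace approximation in Bayesian inverse problems. *arXiv:2012.06603*, 2020.

Alexei Kulik and Michael Scheutzow. A coupling approach to Doob's theorem. *arXiv:1407.8353*, 2014.

Solomon Kullback. A lower bound for discrimination information in terms of variation. *IEEE Transactions on Information Theory*, 13:126–127, 1967. Correction, 16:652, 1970.

A. Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability*, 42(4):1003–1014, 2005.

Luke Tierney. Markov chains for exploring posterior distributions. *Annals of Statistics*, 22(4):1701–1728, 1994.

Igor Vajda. Note on discrimination information and variation. *IEEE Transactions on Information Theory*, 16:771–773, 1970.

## APPENDIX A ASSUMPTIONS

The labels are those of Anonymous (2027).

- **(A3)** $\ell$ is three times differentiable on $[a,\infty)$, and $\bar g_3:=\sup_{z\ge a}|\ell'''(z)|<\infty$.
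- **(A5)** $\mathbb P(y\notin G\mid z_0)\le\alpha$ for every $z_0\ge a$, and $\delta_\theta$ is bounded on $G$.
- **(A6)** $|\ell''|\le\bar V<\infty$ on $[a,\infty)$.

Their fourth-order conditions (A1) and (A4) are not used. Their (A2), a unique non-degenerate mode, is automatic when $\sigma^2\bar V\le\frac13$, since $q_s$ is then strongly log-concave. For larger $\sigma^2\bar V$, Proposition 1 and (2) are trivial once $C\ge9$, and states without such a mode may be counted outside $G$.

## APPENDIX B PROOFS

### B.1 LEMMA 1: THE FOURTH-ORDER PINSKER INEQUALITY

*Proof.* Choose an event with probabilities $p$ under $\mu$ and $q$ under $\nu$ such that $p-q=\tau$. By data processing and the usual integral form of the binary divergence,

$$\mathrm{KL}(\mu\|\nu)\ge\int_q^p\frac{p-r}{r(1-r)}\,dr\ge\int_q^p(p-r)\big(4+16(r-\tfrac12)^2\big)\,dr .$$

The triangular weight $(p-r)\,dr$ has mass $\tau^2/2$ and, once normalised, variance $\tau^2/18$. The last integral is therefore at least $\frac{\tau^2}2\big(4+\frac{16}{18}\tau^2\big)$. □

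### B.2 PROPOSITION 1: THE ERROR OF ONE DRAW

*Proof.* Put $\eta=\sigma^2\bar V$, $\gamma=\sigma^3\bar g_3$, $k=\sqrt{\bar{\mathcal K}/2}$ and $\delta=\delta_\theta(y)$. All implied constants below are absolute. Since total variation is at most one, we may assume $\eta\le\frac13$ and $k\le1$. Letting $u\to\infty$ in (1) gives $\bar{\mathcal K}\ge\delta^2/2$, so

$$|\delta|\le2k\le2.\tag{3}$$

Now write $u=u^\star>0$ and use the coordinate $t=(z-z^\dagger)/\sqrt\Sigma$, which ranges over $[-u,\infty)$. Let $T(c,\lambda)$ be $\mathcal N(c,\lambda^2)$ conditioned on this half-line. The mean of $T(c,1)$ is $c+m(u+c)$.

Let $b$ be the mean of $t$ under $q_s$. Put $d=m(u)-\delta$ and $\rho=\sigma/\sqrt\Sigma$, so that $|\rho^2-1|\le\eta$. By Definition 1, $q^{\rm work}=T(b-\rho\delta,\rho)$. We apply the triangle inequality along the following path, whose labels name the steps below:

$$q_s\ \overset{\rm(a)}{\longrightarrow}\ T(0,1)\ \overset{\rm(c)}{\longrightarrow}\ T(d,1)\ \overset{\rm(a)}{\longrightarrow}\ T(b-\delta,1)\ \overset{\rm(b)}{\longrightarrow}\ q^{\rm work}.$$

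*Step (a): shape.* Write $q_s\propto e^{-\psi(t)}$ with $\psi(0)=0$. The mode is interior, so $\psi'(0)=0$. From $\psi''(t)=(1-\sigma^2\ell''(z))/\rho^2$ we get $\psi''(0)=1$, $\frac12\le\psi''\le2$ and $|\psi'''|\le\gamma/\rho^3\le2\gamma$. Taylor's theorem gives $t^2/4\le\psi\le t^2$ and $|\psi-t^2/2|\le\gamma|t|^3$. Hence

$$\big|e^{-\psi(t)}-e^{-t^2/2}\big|\le\gamma|t|^3e^{-t^2/4}\qquad(t\ge-u).$$

Integrate this against $1$ and against $|t|$. Both functions on the left have mass at least $\int_0^\infty e^{-t^2}dt$ and are dominated by $e^{-t^2/4}$. Dividing by their masses therefore gives

$$\|q_s-T(0,1)\|_{\rm TV}=O(\gamma),\qquad b=m(u)+O(\gamma).$$

In particular, $\mathcal N(d,1)$ and $\mathcal N(b-\delta,1)$ are $O(\gamma)$ apart in $L^1$. By (3), the first gives the half-line mass $\Phi(u+d)\ge\Phi(-2)$. Conditioning thus costs only a constant factor, and $\|T(d,1)-T(b-\delta,1)\|_{\rm TV}=O(\gamma)$.

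*Step (b): width.* The laws $T(b-\lambda\delta,\lambda)$ run from $T(b-\delta,1)$ at $\lambda=1$ to $q^{\rm work}$ at $\lambda=\rho$. With $w=(t-b)/\lambda$, their densities are

$$f_\lambda(t)=\frac{\phi(w+\delta)}{\lambda\,\Phi\big((b+u)/\lambda-\delta\big)} .$$

The mean $b$ lies in the half-line, so $b+u\ge0$ and the factor $\Phi(\cdot)$ is non-increasing in $\lambda$. Dropping its contribution and using (3),

$$\lambda\,\partial_\lambda\log f_\lambda(t)\ \ge\ -1+w(w+\delta)\ \ge\ -1-\delta^2/4\ \ge\ -(1+k^2).$$

So whichever of $f_1,f_\rho$ has the larger scale is pointwise at least $e^{-(1+k^2)|\log\rho|}$ times the other. Probability densities with $f\ge e^{-r}g$ are at distance $\int(g-f)_+\le1-e^{-r}\le r$. Since $|\log\rho|\le-\frac12\log(1-\eta)\le\frac\eta2+\eta^2$,

$$\|T(b-\delta,1)-q^{\rm work}\|_{\rm TV}\le(1+k^2)\big(\tfrac\eta2+\eta^2\big).$$

*Step (c): centre.* The log density ratio of $T(d,1)$ to $T(0,1)$ is $td-d^2/2+\log\big(\Phi(u)/\Phi(u+d)\big)$. Its mean under $T(d,1)$ is $\mathcal K(u,d)\le2k^2$. By Lemma 1, the distance $\tau$ between these two laws satisfies $\tau^2+\frac29\tau^4\le k^2$. This forces

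$$\tau\le k-k^3/18,$$

because a larger $\tau$ would have $\tau^2>k^2-k^4/9$ and $\tau^4\ge(17k/18)^4\ge k^4/2$.

*Collecting.* The four distances sum to at most

$$k+\frac\eta2+\Big(\frac{k^2\eta}2-\frac{k^3}{18}\Big)+2\eta^2+O(\gamma).$$

The arithmetic–geometric mean inequality gives $k^2\eta/2\le k^4/18+\frac98\eta^2$. As $k\le1$, the bracket is at most $\frac98\eta^2$. The sum is thus at most $k+\eta/2+O(\gamma+\eta^2)$. □

### B.3 THEOREM 2: CONSISTENCY OF THE CHAIN

*Proof. Part (i).* Use Proposition 1 on $G$ and the bound one off $G$. Averaging over $y$ and applying (A5) gives (2). The two kernels draw $y$ in the same way, so $\|\nu\tilde P-\nu P\|_{\rm TV}\le\bar\varepsilon_{\rm TV}$ for every law $\nu$. Since $P$ does not increase distances,

$$\|\nu_{j+1}-\nu_0P^{j+1}\|_{\rm TV}\le\|\nu_j\tilde P-\nu_jP\|_{\rm TV}+\|\nu_j-\nu_0P^j\|_{\rm TV}.\tag{4}$$

Induction gives the bound $n\bar\varepsilon_{\rm TV}$.

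*Part (ii).* If $z_0\sim q^\star$, then $q_s(\cdot\mid y)$ is the conditional law of $z_0$ given $y$. Hence $q^\star P=q^\star$. Each $q_s$ has a density with respect to $q^\star$, so $\nu_0P$ has one too, say $h$. For $M\ge1$ we have $\nu_0P\le Mq^\star+(h-M)_+q^\star$. Applying $P^{n-1}$ shows that $q^\star$ and every $\nu_0P^n$ with $n\ge1$ give $(R,\infty)$ mass at most

$$Mq^\star\big((R,\infty)\big)+\int(h-M)_+\,dq^\star .$$

Given $\epsilon>0$, choose $M$ and then $R>a$ to make this at most $\epsilon$.

For $z_0\in[a,R]$, the Gaussian density of $y$ on $[0,1]$ is bounded below by a constant $c\in(0,1)$. So $P(z_0,\cdot)\ge c\,\omega$ for these $z_0$, where $\omega=\int_0^1q_s(\cdot\mid y)\,dy$ is a probability measure.

Let $D_n=\|\nu_0P^n-q^\star\|_{\rm TV}$, and let $\mu^\pm$ be the positive and negative parts of $\nu_0P^n-q^\star$. Each has mass $D_n$, of which at least $D_n-\epsilon$ lies in $[a,R]$. Both $\mu^+P$ and $\mu^-P$ therefore dominate $c(D_n-\epsilon)\,\omega$. Cancelling this common part gives

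$$D_{n+1}\le D_n-c(D_n-\epsilon).$$

Thus $\limsup D_n\le\epsilon$, and $\epsilon$ was arbitrary.

*Part (iii).* The first claim is the triangle inequality. For the second, multiply (2) by $n$. If $\bar V>0$, the schedule has $n\sigma^2\to0$, so $n(\sigma^3\bar g_3+\sigma^4\bar V^2)\to0$. If $\bar V=0$, then $\bar g_3=0$ and that remainder vanishes. □

### B.4 TWO REMARKS ON THE ORIGINAL STATEMENTS

Neither remark is used in the proofs.

**Remark 1** (The relative-entropy bound fails)**.** Take the prior $\mathcal N(0,1)$ with $a=-1$, $y=0$ and $\delta_\theta=1$, and let $\sigma\to0$. Then $\rho^2=1+\sigma^2$ and $u^\star\ge1/\sigma$, so truncation has exponentially small effects. Up to those, $\mathcal K=\frac12$, $q_s=\mathcal N(0,1)$ and $q^{\rm work}=\mathcal N(-\rho,\rho^2)$ in the coordinate $t$. Therefore

$$\mathrm{KL}(q^{\rm work}\|q_s)=\tfrac12\big(2\rho^2-1-\log\rho^2\big)+o(\sigma^4)=\tfrac12+\tfrac12\sigma^2+O(\sigma^4).$$

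Since $\ell'''\equiv0$, Theorem 1 of Anonymous (2027) asserts the upper bound $\frac12+O(\sigma^4)$. It omits an interaction between the errors in centre and width. In our proof the corresponding term is $k^2\eta/2$, which Lemma 1 absorbs.

**Remark 2** (The size of $\alpha$)**.** When $\sigma^2\bar V<1$, the mode sits at the boundary exactly when $y-a\le-\sigma^2\ell'(a)$. Taking $z_0=a$ in (A5) gives $\alpha\ge\Phi(-\sigma\ell'(a))$, and this lower bound tends to $\frac12$ as $\sigma\to0$. For a fixed prior, the condition $n\alpha\to0$ in (iii) therefore cannot hold at vanishing noise.

Inequality (4), however, involves only the laws that the chain visits. In the resulting bound on $\|\nu_n-q^\star\|_{\rm TV}$, the term $n\alpha$ can thus be replaced by $\sum_{j<n}\alpha_j$, where $\alpha_j=\mathbb P(y\notin G)$ for $z_0\sim\nu_j$.
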